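\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Greedy Relaxation Converges for All Weights\\ Exactly When the Matrix Is a P-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the real linear systems for which the under-relaxed Gauss-Southwell method converges regardless of the weights in its greedy pick rule. A relaxation parameter with this property exists if and only if the matrix, with its rows scaled to unit diagonal, is a P-matrix, i.e., all its principal minors are positive. No symmetry, definiteness or diagonal dominance is needed. The class contains matrices on which Jacobi, SOR in every ordering, and uniformly randomized Gauss-Seidel fail for every positive relaxation parameter. Our main tool bounds the displacement of the iterates by the decrease of the largest weighted residual, with constants that do not depend on the weights. It gives an explicit range of parameters and explicit convergence bounds, and it applies to nonlinear, nonsmooth equations defined by uniform P-functions. As a consequence, greedy projected relaxation converges linearly for every linear complementarity problem with a P-matrix.
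\end{abstract}

\section{Introduction}

Relaxation methods solve a nonsingular linear system
\begin{equation}\label{system:eq}
Ax=b, \qquad A\in\R^{n\times n},\quad x,b\in\R^n,
\end{equation}
by correcting one unknown at a time. The Gauss-Seidel method takes the unknowns in cyclic order, its randomized version draws them at random, and the Gauss-Southwell method takes the one whose equation has the largest residual.

The theory of the last two methods rests on two kinds of hypotheses. If $A$ is symmetric positive definite, each relaxation lowers the energy norm of the error; see \cite{GriebelOswald,LeventhalLewis,Nutini}. If $A$ is an H-matrix, i.e., generalized diagonally dominant, Frommer and Szyld \cite{FrommerSzyld} showed that each relaxation lowers a weighted $\ell_1$-norm of the residual. They deduced convergence of the greedy method for all weights in the pick rule, and of the randomized method for all probabilities. Their best bounds for the two methods coincide, and they remark that the theory gives neither an advantage.

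Under both hypotheses one has a norm which no relaxation can increase, whichever unknown is chosen. The greedy pick only serves to quantify the decrease. This leaves two questions. For which matrices does the Gauss-Southwell method converge? And can the greedy pick produce convergence where the cyclic and the randomized picks do not?

To state our answers, let $x^*$ be the solution of \eqref{system:eq}, let $A=M-N$ be a splitting with $M$ nonsingular, and put
\begin{equation}\label{linearF:eq}
K=M^{-1}A,\qquad F(x)=M^{-1}(Ax-b)=K(x-x^*).
\end{equation}
We formulate the method for a general equation $F(x)=0$. Here $e_i$ is the $i$th unit vector, and the $\omega_k>0$ are relaxation parameters.

\begin{algorithm}[H]
\caption{Greedy relaxation (``Gauss-Southwell'' if $M=D$, the diagonal of $A$)}\label{greedy:alg}
\begin{algorithmic}
\State fix weights $\beta_1,\dots,\beta_n>0$ and a starting vector $x^0$
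\For{$k=0,1,\dots$}
\State with $r^k=-F(x^k)$, pick an index $i$ such that $\beta_i|r_i^k|=\max_j\beta_j|r_j^k|$
\State $x^{k+1}=x^k+\omega_k r_i^k e_i$
\EndFor
\end{algorithmic}
\end{algorithm}

All our results hold for every way of breaking ties. \emph{Randomized relaxation} is the same iteration with $\omega_k=\omega$ and with the indices drawn independently, with fixed probabilities $p_i>0$.

The weights have a natural meaning. If $M=D$, multiplying the equations of \eqref{system:eq} by nonzero constants changes neither $K$ nor $r^k$, but it changes which equation has the largest residual. Algorithm~\ref{greedy:alg} with all possible weights is therefore the classical Gauss-Southwell method under all possible scalings of the equations.

Our main result, Theorem~\ref{main:thm}, says that \emph{there is an $\omega>0$ for which Algorithm~\ref{greedy:alg} with $\omega_k=\omega$ converges for all weights and all starting vectors if and only if all principal minors of $K$ are positive.} Such matrices are called P-matrices. They thus play the role for greedy relaxation that H-matrices play for chaotic relaxation in the theorem of Chazan and Miranker \cite{ChazanMiranker}. A P-matrix can have eigenvalues in the open left half-plane. No amount of damping then makes the Jacobi method or uniformly randomized relaxation converge, so the second question has a positive answer.

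The convergence proof does not use linearity. It covers all Lipschitz continuous uniform P-functions, and with them all linear complementarity problems with a P-matrix. These problems can be solved by pivoting and interior point methods \cite{CPS} and by projection methods for an equivalent feasibility problem \cite{AlcantaraLee}. The classical theory of projected relaxation, however, needs symmetry, definiteness or a dominance condition; see \cite{Cryer} and \cite[Chapter~5]{CPS}.

The closest work on nonsymmetric greedy iterations that we know is that of Harks \cite{Harks}. He considers greedy steps of prescribed length for a linear operator with positive definite symmetric part. By constructing invariant polytopes he proves boundedness, and convergence for vanishing steps. Hough \cite{Hough} proves convergence of the related Frank-Wolfe iteration for monotone operators. The operators treated here need not be monotone in any diagonal scaling. Our proof is an induction on the number of directions in which the iterates move. This device goes back to Robinson's analysis of fictitious play \cite{Robinson}, and it also underlies the oscillation inequality for oblique reflection in an orthant \cite{BernardElKharroubi}. Lemma~\ref{key:lem} is an inequality of that type. Its particular features are that it holds for nonlinear maps and that its constants do not depend on the weights. The latter is what makes an exact characterization possible.

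Our results are theoretical. The range of $\omega$ that we guarantee is exponentially small in $n$, and for positive definite symmetric matrices and H-matrices the known ranges are much larger. The contribution is to find the class of matrices for which such a range exists.

Section~\ref{nec:sec} proves the necessary condition, and Section~\ref{suff:sec} proves convergence for uniform P-functions. Section~\ref{P:sec} combines the two and compares greedy with randomized and cyclic relaxation. Section~\ref{lcp:sec} treats complementarity problems.

Throughout, $\|\cdot\|$ is the maximum norm, $\|r\|_\beta=\max_j\beta_j|r_j|$, and $\beta_{\min},\beta_{\max}$ are the extreme weights. We write $K_S$ for the principal submatrix of $K$ on an index set $S$, with $\det K_\emptyset=1$.

\section{A necessary condition on the principal minors}\label{nec:sec}

In this section $F$ is given by \eqref{linearF:eq}. If the equations in a set $T$ have very large weights, the method almost solves them before it touches another unknown. That unknown then sees a Schur complement in place of its diagonal entry. The following theorem makes this precise. A similar separation of scales is classical in the study of diagonal stabilization \cite{FisherFuller,Metzler}.

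\begin{theorem}\label{nec:thm}
Let $T\subset\{1,\dots,n\}$ satisfy $\det K_T\neq0$, let $m\notin T$, and put $S=T\cup\{m\}$ and $\pi=\det K_S/\det K_T$.
\begin{itemize}
\item[(i)] If $\omega>0$ and $\omega\pi\notin(0,2]$, there are weights for which Algorithm~\ref{greedy:alg} with $\omega_k=\omega$ fails to converge to $x^*$ for every $x^0$ outside a hyperplane.
\item[(ii)] If $\pi<0$, there are weights and a vector $x^0$ for which Algorithm~\ref{greedy:alg} fails to converge to $x^*$ for every sequence $\omega_k>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $K_T$ is nonsingular, there is a unique vector $u$ supported on $S$ such that $u_m=1$ and $g=K^Tu$ vanishes on $T$. By Schur's determinant formula, $g_m=\pi$. Put $\varphi_k=u^Tr^k$. If relaxation $k$ picks the index $i$, then $r^{k+1}=r^k-\omega_kr_i^kKe_i$, and hence
\[
\varphi_{k+1}=\varphi_k-\omega_kg_ir_i^k .
\]
Take $\beta_j=1$ for $j\in T$, $\beta_m=\epsilon$, and $\beta_j=\epsilon^2$ for $j\notin S$. Here $\epsilon>0$ is so small that $\nu=\epsilon\|u\|_1\le1$.

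For part (i) we show that $|\varphi_{k+1}|\ge|\varphi_k|$ in every relaxation if $\epsilon$ is small enough. This is clear when $g_i=0$, in particular for $i\in T$.

If $i=m$, the pick rule gives $|r_j^k|\le\epsilon|r_m^k|$ for $j\in T$. Therefore
\[
\varphi_k=(1+\vartheta)r_m^k,\qquad \varphi_{k+1}=(1+\vartheta-\omega\pi)r_m^k\qquad\text{with }|\vartheta|\le\nu .
\]
The claim follows at once for $\pi\le0$. For $\omega\pi>2$ it follows if $2\nu\le\omega\pi-2$.

If $i\notin S$ and $g_i\ne0$, the pick rule gives $|r_j^k|\le\epsilon|r_i^k|$ for $j\in S$. Therefore $|\varphi_k|\le\nu|r_i^k|$ and $|\varphi_{k+1}|\ge(\omega|g_i|-\nu)|r_i^k|$, and the claim follows if $2\nu\le\omega|g_i|$.

These are finitely many conditions on $\epsilon$. When they hold, $r^k$ cannot tend to zero unless $\varphi_0=0$, which proves (i).

For part (ii) take $x^0=x^*-e_m$, so that $\varphi_0=\pi\ne0$. Since $K_S$ is nonsingular, there is a constant $C$ with $\|Kz\|\le C\max_{j\in S}|(Kz)_j|$ for all $z$ supported on $S$. Let $\epsilon C<1$. If $x^k-x^*$ is nonzero and supported on $S$, then for $i\notin S$
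\[
\beta_i|r_i^k|<\epsilon\max_{j\in S}|r_j^k|\le\|r^k\|_\beta ,
\]
so the next index is picked from $S$. For such an index we have seen that $|\varphi_{k+1}|\ge|\varphi_k|$, with no condition on the relaxation parameter. By induction $|\varphi_k|\ge|\pi|$ for all $k$.
\end{proof}

The numbers $\pi$ are the pivots of Gaussian elimination applied to the symmetric permutations of $K$. Convergence for all weights thus requires $0<\omega\pi\le2$ for each of these pivots.

\section{Results for uniform P-functions}\label{suff:sec}

We now turn to convergence, and we allow $F$ to be nonlinear.

\begin{definition}\label{P:def}
(See, e.g., \cite{FacchineiPang}.) A map $F:X\to\R^n$ on a set $X\subseteq\R^n$ is a \emph{uniform P-function} with modulus $\mu>0$ if
\begin{equation}\label{P:eq}
\max_i\,(x_i-y_i)\bigl(F_i(x)-F_i(y)\bigr)\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in X .
\end{equation}
\end{definition}

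In this section we assume that $X$ is closed, that $F$ satisfies \eqref{P:eq}, and that
\begin{equation}\label{Lip:eq}
\|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in X,
\end{equation}
where $\kappa=L/\mu\ge1$. We consider a run of Algorithm~\ref{greedy:alg} whose iterates lie in $X$. For $X=\R^n$ this is no restriction.

The reason for convergence is easy to see for infinitely small steps. The components being relaxed then share the largest weighted residual, and each moves in the direction of the sign of its residual. By \eqref{P:eq}, at least one of these residuals decreases in modulus. Since they are tied, all of them do. With steps of positive length, ties are only approximate and the largest residual can grow. If the weights differ widely, a single relaxation can even multiply $\|r^k\|_\beta$ by a large factor. We have to control these effects uniformly in the weights.

A \emph{direction} is a pair $s=(i,\sigma)$ with $1\le i\le n$ and $\sigma=\pm1$. We put $r_s^k=\sigma r_i^k$ and $t_s=1/\beta_i$. Relaxation $k$ \emph{uses} $s$ if it picks $i$ and $\sigma$ is the sign of $r_i^k$, with $\sigma=1$ if $r_i^k=0$. The interval $[k,l)$ consists of the relaxations $k,\dots,l-1$. We abbreviate
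\[
f_k=\|r^k\|_\beta,\qquad d(k,l)=L\|x^k-x^l\| .
\]
The pick rule and \eqref{Lip:eq} give, for every direction $s$,
\begin{align}
&r_s^k\le t_sf_k,\quad\text{with equality if relaxation $k$ uses $s$},\label{F1:eq}\\
&|r_s^k-r_s^l|\le d(k,l).\label{F2:eq}
\end{align}
Moreover, if $k<l$ and $x^k\ne x^l$, then
\begin{equation}\label{F3:eq}
d(k,l)\le\kappa\,(r_s^k-r_s^l)\quad\text{for some direction $s$ used in }[k,l).
\end{equation}
Indeed, let $i$ attain the maximum in \eqref{P:eq} for the pair $x^l,x^k$, and let $\sigma$ be the sign of $x_i^l-x_i^k\neq0$. Then $\sigma(r_i^k-r_i^l)\ge\mu\|x^l-x^k\|$. The direction $(i,\sigma)$ has been used, because otherwise $x_i$ could not have moved that way.

The next lemma bounds the displacement in terms of the length of a single step and the amount by which $f$ is allowed to fall. The number of relaxations does not enter. For $0\le m\le2n$ let
\[
C_m=(64n\kappa^2)^m,\qquad c_m=\kappa\Bigl(1+\frac m{2n}\Bigr)\in[\kappa,2\kappa].
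\]

\begin{lemma}\label{key:lem}
Let $k\le l$, and let $S$ be a set of $m$ directions containing all those used in $[k,l)$. Let $t>0$ satisfy $t\ge t_s$ for $s\in S$. Suppose that $\eta>0$ and real numbers $\lambda\le\Lambda$ satisfy
\[
d(j,j+1)\le\eta\ \text{ and }\ f_j\ge\lambda\quad(k\le j<l),\qquad r_s^k\le t_s\Lambda+\eta\quad(s\in S).
\]
Then
\[
d(k,l)\le C_m\eta+c_m\,t\,(\Lambda-\lambda).
\]
\end{lemma}

\begin{proof}
We use induction on $m$. If $m=0$, then $k=l$ and there is nothing to prove. Let $m\ge1$. We may assume that $t=t_{s^*}$ for some $s^*\in S$. Multiplying all weights, as well as $\lambda$ and $\Lambda$, by $t$ changes neither the iterates nor the assertion. We may therefore assume that $t_s\le t_{s^*}=t=1$ for $s\in S$. Put
\[
\gamma=\frac{2n}{\kappa}\,C_{m-1}\eta,\qquad \delta=C_{m-1}\eta+c_{m-1}\gamma=c_m\gamma,\qquad E=\eta+\gamma+\delta .
\]
Since $1\le\kappa$ and $c_m\le2\kappa$, we have $E\le7nC_{m-1}\eta$.

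Call a pair $(j,y)$ a \emph{checkpoint} if
\[
k\le j\le l,\qquad y\ge\lambda,\qquad r_s^j\le t_sy+\eta\quad\text{for all }s\in S .
\]
By hypothesis $(k,\Lambda)$ is a checkpoint. Given a checkpoint $(j,y)$, let $j'$ be the first index in $[j,l)$ with $f_{j'}<y-\gamma$, and let $j'=l$ if there is none. The induction hypothesis, with $y$ and $y-\gamma$ in place of $\Lambda$ and $\lambda$, gives
\begin{equation}\label{ih:eq}
d(j,q)\le\delta\quad\text{if $j\le q\le j'$ and some element of $S$ is not used in }[j,q).
\end{equation}
We leave the checkpoint by one of two moves.

\smallskip\noindent\emph{Descent.} Suppose that some element of $S$ is not used in $[j,j')$. Then $d(j,j')\le\delta$. If $j'=l$, we stop. Otherwise $\lambda\le f_{j'}<y-\gamma$, so $(j',y-\gamma)$ is a checkpoint by \eqref{F1:eq}, and we move to it.

\smallskip\noindent\emph{Reset.} Suppose that all elements of $S$ are used in $[j,j')$. For $s\in S$ let $q(s)$ be the first relaxation in this interval that uses $s$. Then $d(j,q(s))\le\delta$ by \eqref{ih:eq}, and $r_s^{q(s)}=t_sf_{q(s)}\ge t_s(y-\gamma)$. With \eqref{F2:eq} this gives
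\begin{equation}\label{tight:eq}
r_s^j\ge t_sy-\gamma-\delta\qquad\text{for all }s\in S .
\end{equation}
Let $q=q(s^*)$. We have $f_q\ge\lambda$, and $r_s^{q+1}\le t_sf_q+\eta$ for all $s$ by \eqref{F1:eq} and \eqref{F2:eq}. So $(q+1,f_q)$ is a checkpoint, and we move to it. Since $t_{s^*}=1$,
\begin{equation}\label{reset:eq}
f_q=r_{s^*}^q\le r_{s^*}^j+\delta\le y+E,\qquad d(j,q+1)\le\delta+\eta\le E .
\end{equation}

\smallskip
Start at $(k,\Lambda)$ and repeat these moves. No move decreases $j$, and a reset increases it, so there are finitely many resets. A descent that does not stop lowers $y$ by $\gamma$, while $y\ge\lambda$ throughout. Hence the process stops. If only descents follow a checkpoint $(j,y)$, there are at most $(y-\lambda)/\gamma+1$ of them, and thus
\begin{equation}\label{tail:eq}
d(j,l)\le c_m(y-\lambda)+\delta .
\end{equation}
If no reset occurs, this proves the lemma, because $\delta\le E\le C_m\eta$.

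Otherwise let the last reset lead from $(j,y)$ to $(q+1,f_q)$, and put $z=\min\{y,\Lambda\}$. The hypothesis on $r^k$ and \eqref{tight:eq} give $r_s^k-r_s^j\le t_s(\Lambda-y)+E\le\Lambda-z+E$ for all $s\in S$. By \eqref{F3:eq},
\begin{equation}\label{head:eq}
d(k,j)\le\kappa(\Lambda-z+E).
\end{equation}
If $y>\Lambda$, then $z=\Lambda$, and \eqref{tight:eq}, \eqref{F2:eq} and \eqref{head:eq} yield
\[
y-\gamma-\delta\le r_{s^*}^j\le r_{s^*}^k+d(k,j)\le\Lambda+\eta+\kappa E .
\]
In all cases, therefore, $y\le z+(\kappa+1)E$, and \eqref{reset:eq} gives $f_q\le z+(\kappa+2)E$. We now add \eqref{head:eq}, the bound on $d(j,q+1)$, and \eqref{tail:eq} for the checkpoint $(q+1,f_q)$:
\begin{align*}
d(k,l)&\le\kappa(\Lambda-z+E)+E+c_m\bigl(z-\lambda+(\kappa+2)E\bigr)+\delta\\
&\le c_m(\Lambda-\lambda)+(\kappa+2)(c_m+1)E .
\end{align*}
The last term is at most $9\kappa^2\cdot7nC_{m-1}\eta\le C_m\eta$.
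\end{proof}

We are ready to prove the convergence theorem.

\begin{theorem}\label{conv:thm}
Let $F$ satisfy \eqref{P:eq} and \eqref{Lip:eq} on a closed set $X$ that contains the iterates of Algorithm~\ref{greedy:alg}. Let the weights be arbitrary, and put
\begin{equation}\label{omega:eq}
\omega_*=\frac{1}{4L\,(64n\kappa^2)^{2n}},\qquad \alpha=\frac\mu8\cdot\frac{\beta_{\min}}{\sum_{j=1}^n\beta_j}.
\end{equation}
\begin{itemize}
\item[(i)] If $\omega_k=\omega\in(0,\omega_*]$, the iterates converge R-linearly to the unique zero $x^*$ of $F$ in $X$.
\item[(ii)] If $0<\omega_k\le\omega_*\beta_{\min}/\beta_{\max}$ for all $k$, then
\[
\|r^k\|_\beta\le2\exp\Bigl(-\alpha\sum_{j<k}\omega_j\Bigr)\|r^0\|_\beta .
\]
\item[(iii)] If $\omega_k\to0$ and $\sum_k\omega_k=\infty$, the iterates converge to the unique zero of $F$ in $X$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{P:eq} we have $\|x-y\|\le\|F(x)-F(y)\|/\mu$. Hence $F$ has at most one zero. If $r^k\to0$, the iterates form a Cauchy sequence, their limit $x^*\in X$ is a zero, and $\|x^k-x^*\|\le\|r^k\|/\mu$. It thus suffices to bound $f_k$. If some $f_k$ vanishes, the iteration is stationary from there on, so we consider only indices with $f_k>0$.

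Let $B=\beta_{\max}/\beta_{\min}$. Put $\theta=1$ in part (i) and $\theta=1/B$ in part (ii), so that $\omega_j\le\theta\omega_*$ in both cases. Consider an interval $[k,l)$, $k<l$, on which $f_j\ge\lambda$. Let $t\ge1/\beta_i$ for all indices $i$ picked in it, and let $R=\max_{k\le j\le l}d(k,j)$. If relaxation $j$ of the interval picks $i$, then
\[
d(j,j+1)=L\omega_j|r_i^j|\le L\theta\omega_*(tf_k+R)=:\eta .
\]
We apply Lemma~\ref{key:lem} with $\Lambda=f_k$ to each of the intervals $[k,j)$, $j\le l$. This gives $R\le\frac\theta4(tf_k+R)+2\kappa t(f_k-\lambda)$, and therefore
\begin{equation}\label{R:eq}
R\le\tfrac43\,t\,\bigl(\tfrac\theta4f_k+2\kappa(f_k-\lambda)\bigr).
\end{equation}
The choice $\lambda=0$, $t=1/\beta_{\min}$ is always admissible and gives $R\le3\kappa f_k/\beta_{\min}$. Since $f_l\le f_k+\beta_{\max}R$, we obtain
\begin{equation}\label{stab:eq}
f_l\le4\kappa Bf_k\qquad\text{for all }k\le l .
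\end{equation}

Now put $\epsilon=\theta/(8\kappa)\le1/8$, and call $[k,l)$ \emph{flat} if $f_j\ge(1-\epsilon)f_k$ for $k\le j<l$. For a flat interval \eqref{R:eq} gives $R\le\frac23\theta tf_k$. Let $i$ be an index with $1/\beta_i\ge\theta t$. Whenever $i$ is picked in this interval, we have $|r_i^j|\ge\frac78f_k/\beta_i>R$. By \eqref{F2:eq}, $r_i^j$ then has the same sign as $r_i^k$. All corrections of $x_i$ thus have the same sign, and their total length is at most $R/L$. It follows that
\begin{equation}\label{count:eq}
\sum_{j\in[k,l),\ j\text{ picks }i}\omega_j\ \le\ \frac{\theta t\beta_i}{L}.
\end{equation}

Let $k_0=0$, and let $k_{q+1}$ be the first index $j>k_q$ with $f_j<(1-\epsilon)f_{k_q}$, as long as there is one. For a given $k$, let $q$ be largest with $k_q\le k$. Then
\begin{equation}\label{split:eq}
[0,k)\text{ splits into the $q+1$ flat intervals }[k_0,k_1),\dots,[k_q,k),\qquad f_{k_q}\le e^{-\epsilon q}f_0 .
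\end{equation}

To prove (i), we show by induction on $m$ that a flat interval in which at most $m$ different indices are picked has length at most some $N_m$, independent of the run. We can take $N_0=0$. Given a nonempty flat interval $[k,l)$ of this kind, let $i$ be an index of smallest weight among those picked, and take $t=1/\beta_i$. By \eqref{count:eq}, $i$ is picked at most $1/(L\omega)$ times. Removing these relaxations leaves at most $1+1/(L\omega)$ intervals, each involving at most $m-1$ indices. On them we have $(1-\epsilon)f_k\le f_j\le4\kappa Bf_k$ by \eqref{stab:eq}.

Cut each of these intervals, from the left, into maximal flat pieces. The initial value of $f$ in each piece is less than $1-\epsilon$ times that in the preceding piece. So each interval has at most $Q$ pieces, where $Q$ is any integer with $4\kappa B(1-\epsilon)^{Q-1}\le1$. We can therefore take
\[
N_m=\bigl(1+1/(L\omega)\bigr)(1+QN_{m-1}).
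\]
Now \eqref{split:eq} gives $k\le(q+1)N_n$, and with \eqref{stab:eq} we get $f_k\le4\kappa B\,e^{\epsilon-\epsilon k/N_n}f_0$. This proves (i).

To prove (ii), take $t=1/\beta_{\min}$. Then $\theta t=1/\beta_{\max}$, so \eqref{count:eq} holds for every index $i$. The sum of the $\omega_j$ over a flat interval is thus at most $\sum_i\beta_i/(L\beta_{\max})=\epsilon/\alpha$, and \eqref{split:eq} gives $\alpha\sum_{j<k}\omega_j\le(q+1)\epsilon$. The bound on $R$ for the interval $[k_q,k)$ gives $f_k\le\frac53f_{k_q}$. Hence
\[
f_k\le\tfrac53e^{-\epsilon q}f_0\le\tfrac53e^{1/8}\exp\Bigl(-\alpha\sum_{j<k}\omega_j\Bigr)f_0 ,
\]
and $\frac53e^{1/8}<2$.

Part (iii) follows by applying (ii) from an index beyond which $\omega_k\le\omega_*/B$.
\end{proof}

For equal weights and $\omega_k=\omega\le\omega_*$, part (ii) reads
\begin{equation}\label{standard:eq}
\|r^k\|\le2\exp\Bigl(-\frac{\omega\mu k}{8n}\Bigr)\|r^0\| .
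\end{equation}
The exponent is best possible up to a constant factor: for $F(x)=\mu x$ and $r^0=(1,\dots,1)^T$ one has $\|r^k\|=(1-\omega\mu)^{\lfloor k/n\rfloor}$. Part (iii) shows that one need not know $\mu$ or $L$. For instance, the sequence $\omega_k=1/\log(k+3)$ gives convergence for every Lipschitz continuous uniform P-function on $\R^n$ and all weights.

\section{Gauss-Southwell and randomized Gauss-Seidel for P-matrices}\label{P:sec}

We return to the linear system \eqref{system:eq}. Its link with Section~\ref{suff:sec} is the following theorem of Fiedler and Pt\'ak \cite{FiedlerPtak}; see also \cite[Section~3.3]{CPS}.

\begin{lemma}\label{FP:lem}
A real square matrix $K$ is a P-matrix if and only if for every real $z\neq0$ there is an index $i$ with $z_i(Kz)_i>0$.
\end{lemma}

By compactness, a P-matrix therefore has
\[
\mu(K)=\min_{\|z\|=1}\max_i z_i(Kz)_i>0 ,
\]
a constant introduced by Mathias and Pang \cite{MathiasPang}. We can now state our main result.

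\begin{theorem}\label{main:thm}
Let $A$ and $M$ be real and nonsingular, and let $K=M^{-1}A$. For Algorithm~\ref{greedy:alg} applied to \eqref{linearF:eq} with $\omega_k=\omega$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is a P-matrix.
\item[(ii)] For some $\omega>0$, the iterates converge to $x^*$ for all weights and all starting vectors.
\item[(iii)] There is an $\omega_*>0$ such that, for every $\omega\in(0,\omega_*]$, the iterates converge R-linearly to $x^*$ for all weights and all starting vectors.
\end{itemize}
In this case one can take $\omega_*$ from \eqref{omega:eq} with $L=\|K\|$ and $\mu=\mu(K)$, and all conclusions of Theorem~\ref{conv:thm} hold.
\end{theorem}

\begin{proof}
If (i) holds, then $F$ satisfies \eqref{P:eq} and \eqref{Lip:eq} on $\R^n$ with the stated constants, and Theorem~\ref{conv:thm} gives (iii). Clearly (iii) implies (ii). If (i) fails, choose a minimal set $S$ with $\det K_S\le0$, an index $m\in S$, and $T=S\setminus\{m\}$. Then $\det K_T>0$ and $\det K_S/\det K_T\le0$. Theorem~\ref{nec:thm}(i) applies to every $\omega>0$, so (ii) fails.
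\end{proof}

If no principal minor of $K$ vanishes, Theorem~\ref{nec:thm}(ii) shows that the equivalence persists when $\omega$ in (ii) is allowed to depend on the weights and on the starting vector.

For the Gauss-Southwell method the condition is that $D^{-1}A$ be a P-matrix. This holds for all real H-matrices and whenever $A$ itself is a P-matrix. It thus covers all matrices with positive definite symmetric part, all totally positive matrices, and all inverses of nonsingular M-matrices. Recognizing P-matrices is co-NP-complete \cite{Coxson}, so no easily checked description of the whole class should be expected. The theorem concerns real data. Applied to the real form of a complex system, it describes the method that relaxes real and imaginary parts separately.

We next compare with randomized relaxation. The argument for the first assertion below is Metzler's \cite{Metzler}.

\begin{corollary}\label{random:cor}
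Suppose that for all probabilities $p_i>0$ there is an $\omega>0$ such that randomized relaxation satisfies $\Ex(r^k)\to0$ for every $x^0$. Then $K$ has no negative principal minor. If, in addition, no principal minor vanishes, the statements of Theorem~\ref{main:thm} hold.
\end{corollary}

\begin{proof}
With $P=\mathrm{diag}(p_1,\dots,p_n)$ we have
\begin{equation}\label{mean:eq}
\Ex(r^k)=(I-\omega KP)^kr^0 .
\end{equation}
The hypothesis therefore implies that all eigenvalues of $KP$ have positive real part. Suppose that $\det K_S<0$, so that $K_S$ has a negative eigenvalue. Let the probabilities tend to the uniform distribution on $S$. Then $KP$ tends to a matrix whose spectrum contains that of $K_S/|S|$. This contradicts the continuity of the eigenvalues.
\end{proof}

Thus, apart from matrices with a vanishing principal minor, greedy relaxation converges for all weights whenever randomized relaxation converges for all probabilities. The converse is false, as the first example shows.

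\subsection*{Examples}

Consider
\[
A=K=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.
\]
Its proper principal minors equal $1$ and its determinant is $28$. By Theorem~\ref{main:thm}, the Gauss-Southwell method converges for all sufficiently small $\omega$ and all weights.

The eigenvalues of $K$ are $4$ and $(-1\pm3\sqrt3\,\mathrm i)/2$. Hence $I-\tau K$ has two eigenvalues outside the closed unit disk for every $\tau>0$, and the relaxed Jacobi method diverges for every $\omega>0$. By \eqref{mean:eq}, the same holds for randomized Gauss-Seidel with uniform probabilities: $\Ex\|r^k\|\ge\|\Ex(r^k)\|$ grows exponentially unless $r^0$ is a multiple of $(1,1,1)^T$. Both the convergence of the greedy method and the divergence of these two methods persist under small perturbations of $A$.

Cyclic relaxation fails too. In any ordering of the unknowns, the eigenvalues $\zeta_1,\zeta_2,\zeta_3$ of the SOR iteration matrix are the roots of
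\[
\chi(\zeta)=(\zeta+\omega-1)^3+27\omega^3\zeta^j,
\]
where $j\in\{1,2\}$ is the number of nonzero entries below the diagonal. If all roots lie in the open unit disk, then $\chi(-1)<0$, and $\Delta=(1-\zeta_1\zeta_2)(1-\zeta_1\zeta_3)(1-\zeta_2\zeta_3)$ is positive. By Vieta's formulas,
\[
\Delta=\omega^3\bigl((2-\omega)^3-27\bigr)\ \text{ if }j=1,\qquad \Delta=\omega^3\bigl((2-\omega)^3-27(1-\omega)^3\bigr)\ \text{ if }j=2 .
\]
For $j=1$ we have $\Delta<0$ for all $\omega>0$. For $j=2$, the condition $\Delta>0$ means $\omega>1/2$, whereas $\chi(-1)<0$ means $\omega<1/2$. So the spectral radius is at least one for every ordering and every $\omega>0$.

By the theorem of Fisher and Fuller \cite{FisherFuller}, every P-matrix does admit some probabilities for which \eqref{mean:eq} tends to zero when $\omega$ is small. The example shows that they have to be chosen specially, while the greedy method works with any weights.

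As a second example, let $n\ge3$ be odd and $K=I+2Z$, where $Z$ is the cyclic shift matrix. All proper principal minors equal $1$, and $\det K=1+2^n$. By Theorem~\ref{nec:thm}, a parameter that gives convergence for all weights must satisfy $\omega\le2/(1+2^n)$. Exponentially small parameters are therefore unavoidable in Theorem~\ref{main:thm}, even for matrices with entries $0$, $1$ and $2$. The example does not show that the power of $\kappa$ in \eqref{omega:eq} is needed, and we make no such claim.

\section{Greedy relaxation for complementarity problems}\label{lcp:sec}

Let $X=X_1\times\dots\times X_n$ be a product of nonempty closed intervals, possibly unbounded, and let $G:X\to\R^n$. We look for $x^*\in X$ with
\begin{equation}\label{vi:eq}
(y-x^*)^TG(x^*)\ge0\qquad\text{for all }y\in X .
\end{equation}
If $X$ is the nonnegative orthant and $G(x)=Ax-b$, this is the linear complementarity problem
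\[
x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0 .
\]
Let $\Pi_i$ be the projection onto $X_i$. For any $L>0$, the solutions of \eqref{vi:eq} are the zeros of the map with components
\begin{equation}\label{natural:eq}
F_i(x)=x_i-\Pi_i\bigl(x_i-G_i(x)/L\bigr);
\end{equation}
see, e.g., \cite{FacchineiPang}. For this map Algorithm~\ref{greedy:alg} is the projected relaxation
\begin{equation}\label{projected:eq}
x_i^{k+1}=(1-\omega)x_i^k+\omega\,\Pi_i\bigl(x_i^k-G_i(x^k)/L\bigr),
\end{equation}
applied to the component with the largest weighted correction.

\begin{theorem}\label{lcp:thm}
Let $G$ be a uniform P-function on $X$ with modulus $\mu$ and Lipschitz constant $L\ge\mu$. Put $\kappa=L/\mu$, and let $0<\omega\le\frac14(64n\kappa^4)^{-2n}$. Then the following hold for every $x^0\in X$.
\begin{itemize}
\item[(i)] For all weights, the greedy iteration \eqref{projected:eq} converges R-linearly to the unique solution $x^*$ of \eqref{vi:eq}.
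\item[(ii)] For equal weights,
\[
\|x^k-x^*\|\le2\kappa^2\exp\Bigl(-\frac{\omega k}{8n\kappa^2}\Bigr)\|F(x^0)\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\omega\le1$, the iterates stay in $X$. Each $\Pi_i$ is nondecreasing and has Lipschitz constant one. For $x,y\in X$ there are therefore numbers $\vartheta_i\in[0,1]$ with
\[
F_i(x)-F_i(y)=(1-\vartheta_i)(x_i-y_i)+\vartheta_i\bigl(G_i(x)-G_i(y)\bigr)/L .
\]
In particular, $F$ has Lipschitz constant one. Choose $i$ with $(x_i-y_i)(G_i(x)-G_i(y))\ge\mu\|x-y\|^2$. The Lipschitz condition on $G$ then gives $|x_i-y_i|\ge\|x-y\|/\kappa$, and hence
\[
(x_i-y_i)\bigl(F_i(x)-F_i(y)\bigr)\ge\Bigl(\frac{1-\vartheta_i}{\kappa^2}+\frac{\vartheta_i}{\kappa}\Bigr)\|x-y\|^2\ge\frac{\|x-y\|^2}{\kappa^2}.
\]
So the map \eqref{natural:eq} is a uniform P-function with modulus $\kappa^{-2}$. Part (i) follows from Theorem~\ref{conv:thm}(i). Part (ii) follows from \eqref{standard:eq} and $\|x^k-x^*\|\le\kappa^2\|r^k\|$.
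\end{proof}

The linear complementarity problem has exactly one solution for every $b$ if and only if $A$ is a P-matrix; see \cite{STW} and \cite[Section~3.3]{CPS}. Greedy projected relaxation with a small enough parameter thus converges on this entire class. Each relaxation needs one column of $A$ to update $Ax-b$, and no linear systems are solved.

\section{Conclusion}

We have shown that greedy relaxation for a real linear system can be made to converge for all weights exactly when the preconditioned matrix is a P-matrix. The known convergence classes, symmetric positive definite matrices and H-matrices, are special cases. The full class also contains matrices on which the Jacobi method, cyclic relaxation and uniformly randomized relaxation fail for every positive parameter. The same proof gives linear convergence for Lipschitz continuous uniform P-functions and for the associated complementarity problems. We have not determined the largest admissible relaxation parameter. It lies between the value in \eqref{omega:eq} and the bound that Theorem~\ref{nec:thm} gives in terms of the largest pivot.

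\end{document}
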